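\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}

\title{Self-Correcting or Self-Confirming?\\
Retraining Two-Tower Models on Their Own Deterministic Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A production two-tower model learns from clicks collected by its predecessors and then collects the clicks for its successor. We ask when this loop finds the correct ranking without randomization. We allow any user whose click probability grows with relevance, at slope at least $\beta$, when the rest of the page is held fixed. The bias tower may read the entire rest of the page. We assume stationary traffic, that all $K$ candidates are displayed, and that all logs are kept.

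For finite catalogs, the loop succeeds for every such user and every finite, well-specified class $\M$ of such models if and only if any two documents that can be retrieved together can also replace each other in some candidate set. For arbitrary catalogs, suppose that each candidate set is a pool with one uniformly random member missing, which includes i.i.d.\ candidates. With independent clicks and retraining after each session, with high probability only $\widetilde O(K^3\log|\M|/(\beta^2\varepsilon^2))$ sessions are ever served by a ranker with error $\varepsilon$ or more. This is tight up to logarithms in the worst case, and dependent clicks cost at most another factor $K$. In contrast, take the usual position-only bias tower, a linear relevance tower on one uniform feature, and smooth cascading users whose attraction and satisfaction grow with relevance. On long enough lists, the loop almost surely settles on the exactly reversed ranking.
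\end{abstract}

\section{Introduction}

Two-tower models explain a click by a relevance tower, which scores the document, and a bias tower, which scores the way it was presented~\cite{Guo2019}. The bias tower often reads only the position, but it can also read the surrounding documents~\cite{Zhuang2021}. After training, the relevance tower is deployed as a ranker. It thereby becomes the logging policy for the next model.

There is reason to distrust this loop. Zhang et al.~\cite{Zhang2023} observe that better logging policies can yield worse two-tower models. Chen et al.~\cite{Chen2024} show that recovering relevance from a log requires a connected graph of bias factors. Hager et al.~\cite{Hager2025}, whose work is our starting point, extend this condition to overlapping features and show that logging policies amplify the errors of misspecified models. They recommend collecting randomized data and leave mismatched user models open. These analyses concern a given log. They do not say whether a system that keeps retraining on its own rankings ends up with a good ranker.

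Online learning to rank answers that question by intervening. Radlinski and Joachims~\cite{Radlinski2006} prove convergence to the ideal ranking when adjacent documents are swapped at random. BubbleRank~\cite{Li2019Bubble}, TopRank~\cite{Lattimore2018}, and RecurRank~\cite{Li2019Features} have regret bounds for broad families of users, and all of them explore deliberately. Greedy learning is known to suffice in linear bandits with diverse contexts~\cite{Bastani2021,Kannan2018}, and Hardt~\cite{Hardt2026} studies how retraining can recover the direction of a stable signal. Closest to our work, Slivkins et al.~\cite{Slivkins2025} show that greedy learning in finite structured bandits succeeds exactly when no wrong model predicts the outcomes of its own decisions correctly. Such a model is self-confirming in the sense of Fudenberg and Levine~\cite{Fudenberg1993}. Their criterion must be verified separately for each problem. Their contextual bound also grows with the number of contexts, the number of arms (here $K!$ rankings), and the inverse of the smallest difference between two models.

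In this work, we analyze the plain loop: fit all past clicks by cross-entropy, then sort by the relevance tower. Users and models must be monotone in the relevance of a document, but may depend on the other documents in any way. We obtain three results.
\begin{enumerate}[label=(\roman*)]
\item For finite catalogs and finite, well-specified model classes, we give a necessary and sufficient condition for the loop to be guaranteed to correct itself (Theorem~\ref{thm:iff}). It concerns candidate retrieval alone and involves no logging policy.
\item When one random member of a candidate pool is missing in each session, we bound the total cost of the loop (Theorem~\ref{thm:rate}). The bound does not depend on the number of queries or documents, or on any gap between models. For independent clicks and a uniformly chosen missing member, it is tight up to logarithms (Theorem~\ref{thm:lower}).
\item In a one-feature setting with cascading users and long lists, a position-only bias tower drives the loop to the worst ranking, even from a perfect start (Theorem~\ref{thm:reversal}).
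\end{enumerate}
The positive results do not require any single log to identify the model. They rest on a weaker fact: a wrong ranker collects evidence against itself.

\section{Retraining Two-Tower Models}
\label{sec:setting}

Each session draws a query $q$ and a set $A$ of $K\ge2$ distinct documents from a fixed distribution $\nu$, independently of the past. The query may include any logged context. A scoring function $f(q,d)$ sorts $A$ in decreasing order into a ranking $y^f=(y_1,\dots,y_K)$, with ties broken by a fixed order on documents. The user returns clicks $C\in\{0,1\}^K$ whose distribution depends only on $(q,y)$. We write $p^*_k(q,y)=P(C_k=1\mid q,y)$, and $r(q,d)\in[0,1]$ for relevance. We omit $q$ when it is fixed.

\begin{definition}[Monotone users and models]
Two rankings $y,y'$ form a \emph{substitution at rank $k$} if they differ at rank $k$ and nowhere else. The user is \emph{monotone} with slope $\beta\in(0,1]$ if, for every query and every such substitution,
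\begin{equation}\label{eq:user}
r(y'_k)>r(y_k)\quad\Longrightarrow\quad p^*_k(y')-p^*_k(y)\ge\beta\,\bigl(r(y'_k)-r(y_k)\bigr).
\end{equation}
A \emph{model} $m=(f,p)$ consists of a scoring function and click predictions $p_k(q,y)\in[0,1]$. It is \emph{monotone} if $f(y_k)\ge f(y'_k)$ implies $p_k(y)\ge p_k(y')$ for every query and every substitution at rank $k$.
\end{definition}

Condition~\eqref{eq:user} holds for position-based, cascade, dynamic Bayesian network, and user browsing models~\cite{Chuklin2015} when $r$ is attractiveness and examination probabilities are at least $\beta$. It also covers additive logits and multinomial logit choice with bounded parameters. On the model side, every two-tower model
\begin{equation}\label{eq:towers}
p_k(q,y)=\sigma\bigl(b_k(q,y_{-k})+f(q,y_k)\bigr)
\end{equation}
is monotone by construction. Here $\sigma$ is the sigmoid, and the bias tower $b_k$ is any function of the query and the documents $y_{-k}$ at the other ranks. The usual additive model is the case $b_k=\theta_k$.

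\paragraph{The loop.}
Fix a finite class $\M$ of monotone models. For networks stored at fixed precision, $\log|\M|$ is at most proportional to the number of parameters. The class is \emph{well-specified} if one of its models has $p=p^*$. The first ranker $f_1$ is arbitrary. In round $t$, the ranker $f_t$ serves $n\ge1$ sessions. For $t\ge2$, it is the scoring function of a model $m_t\in\M$ that minimizes
\begin{equation}\label{eq:loss}
\Loss_t(p)=-\sum_{(q,y,c)\text{ in rounds }1,\dots,t-1}\ \sum_{k=1}^K\bigl[c_k\log p_k(q,y)+(1-c_k)\log(1-p_k(q,y))\bigr].
\end{equation}
We measure a ranker by the expected size of its largest inversion:
\begin{equation}
R(f)=\E_\nu\Bigl[\max_{j\le k}\bigl(r(y^f_k)-r(y^f_j)\bigr)\Bigr]\in[0,1].
\end{equation}
One of the $k$ most relevant candidates is always shown at rank $k$ or below. Hence the $k$-th largest relevance exceeds $r(y_k)$ by at most the largest inversion. It follows that $R(f)$ bounds the expected regret in every metric $\sum_k\omega_kr(y_k)$ whose weights are nonnegative and sum to one, such as a rescaled DCG.

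\paragraph{Residuals.}
For a model $m=(f,p)$, let $e_k(y)=p_k(y)-p^*_k(y)$. Its prediction error under a logging ranker $f'$ is
\begin{equation}
\Err(m;f')=\E_\nu\Bigl[\min\Bigl\{2,\ \sum_k e_k(y^{f'})^2\Bigr\}\Bigr].
\end{equation}
Set $\kappa=1$ if the clicks in a session are independent given $(q,y)$, and $\kappa=K$ otherwise.

\begin{lemma}[An inverted substitution leaves residuals]\label{lem:pair}
Let the user and the model $(f,p)$ be monotone. If $y,y'$ form a substitution at rank $k$ with $f(y_k)\ge f(y'_k)$ and $\Delta=r(y'_k)-r(y_k)>0$, then $e_k(y)^2+e_k(y')^2\ge\beta^2\Delta^2/2$.
\end{lemma}

\begin{proof}
We have $e_k(y)-e_k(y')=[p_k(y)-p_k(y')]+[p^*_k(y')-p^*_k(y)]\ge\beta\Delta$. Now use $u^2+v^2\ge(u-v)^2/2$.
\end{proof}

\begin{lemma}[The training loss controls residuals]\label{lem:fit}
Let each $f_t$ be chosen in any way from the past. With probability at least $1-\delta$, for all $m=(f,p)\in\M$ and all $t$,
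\[
n\sum_{i<t}\Err(m;f_i)\le2\bigl(\Loss_t(p)-\Loss_t(p^*)\bigr)+4\kappa\log(|\M|/\delta).
\]
\end{lemma}

Lemma~\ref{lem:fit} adapts the standard analysis of maximum likelihood~\cite{Zhang2006} to dependent clicks. Appendix~\ref{app:fit} contains the proof.

\section{Self-Correction of Two-Tower Models}

\subsection{Correction through substitutable documents}

A deterministic ranker never swaps two documents. It can still show them in the same slot with the same surroundings, if retrieval sometimes returns one in place of the other. We say that distinct documents $d,d'$ \emph{co-occur} for $q$ if some $(q,A)$ in the support of $\nu$ has $d,d'\in A$. They are \emph{substitutable} for $q$ if there is a set $S$ of $K-1$ other documents such that both $(q,S\cup\{d\})$ and $(q,S\cup\{d'\})$ are in the support.

A ranker may put members of $S$ between two substitutable documents, in which case the two land in different slots. The next theorem shows that this cannot hide all of its mistakes.

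\begin{theorem}[Exact condition for self-correction]\label{thm:iff}
Suppose there are finitely many queries and documents.
\begin{enumerate}[label=(\alph*)]
\item Suppose that, for every query, all co-occurring pairs are substitutable. Then for every monotone user and every finite, well-specified class of monotone models, almost surely $R(f_t)=0$ for all but finitely many $t$.
\item Otherwise, there are two monotone users and a class of two monotone models, well-specified for both, with the following property. Whatever the first ranker and the rule for ties in~\eqref{eq:loss}, for one of the users there is a positive probability that $R(f_t)>0$ infinitely often.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $m=(f,p)$ be a monotone model with $R(f)>0$. We first show that $\Err(m;f)>0$. For some query there are co-occurring documents $d,d'$ such that $f$ puts $d$ above $d'$ although $r(d)<r(d')$. Among these pairs, choose one that is closest in the order that $f$ induces on the whole catalog. Let $S$ witness its substitutability.

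Suppose some $d''\in S$ lies between $d$ and $d'$ in this order. It co-occurs with both, so minimality gives $r(d)\ge r(d'')\ge r(d')$, a contradiction. Hence sorting $S\cup\{d\}$ and $S\cup\{d'\}$ by $f$ gives a substitution. Both rankings have positive probability, and Lemma~\ref{lem:pair} yields $\Err(m;f)>0$.

Whenever $m$ is selected, well-specification gives $\Loss_t(p)\le\Loss_t(p^*)$. On the event of Lemma~\ref{lem:fit}, $m$ can therefore be selected only finitely often, since each selection adds $n\Err(m;f)$ to the left-hand side. As $\M$ is finite and $\delta$ is arbitrary, the claim follows.

(b) Let $d,d'$ co-occur for $q_0$ without being substitutable. For each query, choose distinct relevance values $r(q,\cdot)$ in $(0,1)$, such that $d,d'$ are consecutive for $q_0$. The first user clicks independently with probabilities $p_k(q,y)=r(q,y_k)$. Let $r'$ equal $r$, except that the values of $d$ and $d'$ are exchanged for $q_0$.

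Fix $(q,k,y_{-k})$. Let $F$ be the set of documents that fill this slot when candidate sets in the support are sorted by $r'$. If $q=q_0$, then $F$ does not contain both $d$ and $d'$. So $r$ and $r'$ always order $F$ identically. There is thus a strictly increasing $\phi:[0,1]\to(0,1)$, depending on the slot, with $\phi\circ r'=r$ on $F$. The second user has relevance $r'$ and clicks independently with probabilities $p'_k(q,y)=\phi(r'(q,y_k))$. By finiteness, this user is monotone with a positive slope. Take $\M=\{(r,p),(r',p')\}$.

Each of the rankers $r,r'$ is correct for its own user and wrong for the other. The two users behave identically while $r'$ is deployed. If the loop succeeds almost surely for the second user, then for some $t$ the event ``$f_i=r'$ for all $i\ge t$'' has positive probability for that user. On this event, only rounds before $t$ contribute to the likelihood ratio between the users. That ratio is bounded below by a positive constant, because there are finitely many click probabilities and all lie in $(0,1)$. The event therefore has positive probability for the first user as well.
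\end{proof}

The condition fails when each query has one fixed candidate set. It also fails under quotas: if every page has exactly one video, no video is substitutable with a text result. Thus, \emph{for well-specified monotone models, candidate retrieval decides whether retraining is guaranteed to succeed without randomization}.

\subsection{Correction through varying availability}

Theorem~\ref{thm:iff} gives no rate, and in large systems most candidate sets occur only once. We now allow arbitrary spaces of queries and documents, under a quantitative form of substitutability.

\begin{definition}[Pool condition]
The distribution $\nu$ satisfies the \emph{pool condition} with $\mu\in(0,1]$ if it can be generated as follows. Draw a query and a pool $U$ of $K+1$ documents from any distribution. Then delete one member of $U$, where each member has conditional probability at least $\mu/(K+1)$ of being deleted.
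\end{definition}

The condition holds with $\mu=1$ if the candidates are a uniformly random $K$-subset of a larger query-specific set. It also holds with $\mu=1$ if they are i.i.d.\ from a query-specific distribution, with random identifiers distinguishing equal feature vectors. The pool appears only in the analysis. The learner never sees it, and no query or document needs to occur twice in the logs.

\begin{theorem}[Total cost of retraining]\label{thm:rate}
Let the user be monotone with slope $\beta$, let $\nu$ satisfy the pool condition, and let $\M$ be a finite class of monotone models. With probability at least $1-\delta$, every finite nonempty set $\T$ of rounds satisfies
\begin{equation}\label{eq:rate}
\sum_{t\in\T}R(f_t)^2\le\frac{(K+1)^2}{2}+\frac{4(K+1)^3}{n\mu\beta^2}\Bigl(\Lambda+2\kappa\log\frac{|\M|}{\delta}\Bigr)\bigl(1+\log|\T|\bigr).
\end{equation}
Here $\Lambda\ge0$ is the largest amount by which the training loss of $m_t$ exceeds $\Loss_t(p^*)$, over $t\in\T$ with $t\ge2$. In particular, $\Lambda=0$ if $\M$ is well-specified and $m_t$ minimizes~\eqref{eq:loss}. Inequality~\eqref{eq:rate} also holds for any other rule that selects $m_t\in\M$ from the past.
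\end{theorem}

\begin{proof}
Consider an unordered pair $z$ of documents in a pool. Let $\chi_f(z)=1$ if they are adjacent when the pool is sorted by $f$, and $\chi_f(z)=0$ otherwise. Let $\Delta_f(z)$ be the absolute difference of their relevances if $f$ puts the less relevant one first, and zero otherwise. We write $\int g$ for $\E_{q,U}\sum_{z\subset U}g(z)$, so that $\int1=K(K+1)/2$.

\emph{Step 1: errors show up between neighbors.}
An inversion in the displayed list is also an inversion in the sorted pool. Its size is a telescoping sum over the adjacent pairs in between. Dropping negative terms gives
\begin{equation}\label{eq:local}
R(f)\le\int\chi_f\Delta_f.
\end{equation}

\emph{Step 2: every logger tests its neighbors.}
For every logging ranker $f'$ and monotone model $m=(f,p)$, we claim that
\begin{equation}\label{eq:test}
\int\chi_{f'}\Delta_f^2\le\frac{2(K+1)}{\mu\beta^2}\,\Err(m;f').
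\end{equation}
Sort the pool by $f'$ into $d_1,\dots,d_{K+1}$, and let $y^{(j)}$ be the ranking shown when $d_j$ is missing. Then $y^{(k)}$ and $y^{(k+1)}$ form a substitution at rank $k$, where they show $d_{k+1}$ and $d_k$. Lemma~\ref{lem:pair} gives
\[
\tfrac12\beta^2\Delta_f(\{d_k,d_{k+1}\})^2\le e_k(y^{(k)})^2+e_k(y^{(k+1)})^2.
\]
Sum over $k=1,\dots,K$. The ranking $y^{(j)}$ contributes only at ranks $j-1$ and $j$, so its contribution is at most $\min\{2,\sum_ke_k(y^{(j)})^2\}$. Given the pool, it is shown with probability at least $\mu/(K+1)$. Taking expectations proves~\eqref{eq:test}.

\emph{Step 3: tests accumulate.}
Write $\chi_t=\chi_{f_t}$ and $\Delta_t=\Delta_{f_t}$. Let $N_t=\sum_{i\in\T,\,i<t}\chi_i$ count the earlier rounds of $\T$ in which a pair was adjacent. On the event of Lemma~\ref{lem:fit}, inequality~\eqref{eq:test} gives, for every $t\in\T$,
\begin{equation}\label{eq:past}
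\int N_t\Delta_t^2\le G:=\frac{4(K+1)}{n\mu\beta^2}\Bigl(\Lambda+2\kappa\log\frac{|\M|}{\delta}\Bigr).
\end{equation}
For $t=1$ this is trivial, since $N_1=0$. By~\eqref{eq:local} and $R\le1$, we have $R(f_t)\le u_t+v_t$, where
\[
u_t=\min\Bigl\{1,\int\mathbf 1[N_t=0]\,\chi_t\Delta_t\Bigr\},\qquad v_t=\int\mathbf 1[N_t\ge1]\,\chi_t\Delta_t.
\]
A pair is adjacent for the first time at most once. The absolute relevance differences in a pool sum to at most $(K+1)^2/4$, because each threshold in $[0,1]$ separates at most that many pairs. Hence $\sum_{t\in\T}u_t^2\le\sum_{t\in\T}u_t\le(K+1)^2/4$.

By Cauchy--Schwarz and~\eqref{eq:past}, $v_t^2\le G\int\mathbf 1[N_t\ge1]\,\chi_t/N_t$. For a fixed pair, the nonzero values of this integrand over $t\in\T$ are $1,\frac12,\frac13,\dots$, and they sum to at most $1+\log|\T|$. Therefore
\[
\sum_{t\in\T}v_t^2\le\tfrac12K(K+1)\,G\,(1+\log|\T|).
\]
Using $R(f_t)^2\le2u_t^2+2v_t^2$ completes the proof.
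\end{proof}

Step~1 is the principle behind randomized adjacent swaps~\cite{Radlinski2006,Li2019Bubble}, and Step~3 is a coverage argument in the style of Xie et al.~\cite{Xie2023}. Step~2 makes them applicable without swaps or optimism. It also reduces the objects to be covered from exponentially many rankings to quadratically many pairs per pool.

\begin{corollary}[Finitely many bad deployments]\label{cor:count}
In Theorem~\ref{thm:rate}, let $\M$ be well-specified, let $m_t$ minimize~\eqref{eq:loss}, and put $H=8\kappa(K+1)^3\log(|\M|/\delta)/(n\mu\beta^2)$. With probability at least $1-\delta$, for all $\varepsilon>0$ and $T\ge1$,
\begin{align*}
\#\{t\ge1:R(f_t)\ge\varepsilon\}&\le\frac{(K+1)^2+2H\log(1+2H/\varepsilon^2)}{\varepsilon^2},\\
\sum_{t\le T}R(f_t)&\le\sqrt{T\bigl((K+1)^2/2+H(1+\log T)\bigr)}.
\end{align*}
\end{corollary}

\begin{proof}
For any $N$ rounds with $R(f_t)\ge\varepsilon$, inequality~\eqref{eq:rate} gives $N\varepsilon^2\le(K+1)^2/2+H(1+\log N)$. Apply $1+\log N\le N/c+\log c$ with $c=2H/\varepsilon^2$. The second bound follows from~\eqref{eq:rate} by Cauchy--Schwarz.
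\end{proof}

The term $\Lambda$ accounts for misspecification and imperfect optimization. If the excess training loss stays below $\eta$ per session, the bound on the average ranking error over $T$ rounds grows by $O\bigl(\sqrt{K^3\eta(1+\log T)/\mu}/\beta\bigr)$. The cubic dependence on $K$ in Corollary~\ref{cor:count} cannot be improved.

\begin{theorem}[The cost is tight]\label{thm:lower}
Let $K\ge15$, $\beta\in(0,1]$, $\varepsilon\in(0,1/4]$, and $\ell\in\{1,\dots,K\}$. There is an instance of Corollary~\ref{cor:count} with $\mu=\kappa=n=1$ and $|\M|\le2^\ell K^2$ in which, under any rule for ties in~\eqref{eq:loss},
\[
\E\,\#\{t:R(f_t)\ge\varepsilon\}\ge\frac{\ell\,(K+1)^3}{900\,\beta^2\varepsilon^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It constructs order $K^2$ wrong rankers, each with a model that predicts the clicks under all the others exactly. No log from one of them identifies the ranking, however large it is. Even with exact click probabilities, a loop that remembers too few deployments can therefore cycle through these rankers forever. Thus, \emph{under the pool condition, a well-specified loop corrects itself at polynomial cost, but the guarantee relies on keeping old logs}.

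\section{Influence of the User Model}
\label{sec:mismatch}

Most bias towers read only the position, whereas users also react to the documents they have already seen. Position-based corrections are known to suit cascading users poorly~\cite{Vardasbi2020}. We show that within the loop, this mismatch can reverse the entire ranking.

Let each candidate have one feature $x$, drawn i.i.d.\ uniformly from $[0,1]$, with relevance $r(x)=x$. The user follows the simplified dynamic Bayesian network model~\cite{Chapelle2009}: they scan from the top, click with probability $a(x)$, and stop after a click with probability $s(x)$. With $h=as$,
\begin{equation}\label{eq:dbn}
p^*_k(y)=a(x_k)\prod_{j<k}\bigl(1-h(x_j)\bigr).
\end{equation}
We assume that $a,s:[0,1]\to(0,1)$ are twice continuously differentiable with $a'>0$ and $s'>0$.

We fit the standard model $\sigma(\theta_k+wx)$ by minimizing~\eqref{eq:loss} over $\theta\in\mathbb R^K$ and $|w|\le w_{\max}$, for any fixed $w_{\max}>0$. A fitted weight $w_t>0$ deploys the ideal ranking, and $w_t<0$ deploys its reverse. Either of the two may be deployed in the first round, when $w_t=0$, or when no minimizer exists. As in~\cite{Hager2025}, each session instead shows a uniformly random ranking with probability $\tau$. For uniform $X$, define
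\[
\bar s=\frac{\E h(X)}{\E a(X)},\qquad
\tau_0=1-\frac{2\Cov(a(X),X)}{\E h(X)\cdot\min\{1/s(0)-1/\bar s,\ 1/\bar s-1/s(1)\}}.
\]

\begin{theorem}[Retraining reverses the ranking]\label{thm:reversal}
In this setting, let $\tau=0$ or $0<\tau<\tau_0$. There is a $K_0$, depending on $a$, $s$, and $\tau$, such that for every $K\ge K_0$, almost surely $w_t<0$ for all sufficiently large $t$. If instead $\tau=1$, then for every $K$, almost surely $w_t>0$ for all sufficiently large $t$.
\end{theorem}

Appendix~\ref{app:reversal} gives the proof. In a sorted list, an unusually good document at rank $k$ tends to have unusually good documents above it. These end the session early, and the model attributes the missing clicks to the document itself.

The usual safeguards are in place here. Features have full support at every rank, so the overlap condition of~\cite{Hager2025} holds, and the logger uses no hidden feature. Moreover, the user is monotone and the pool condition holds. Corollary~\ref{cor:count} would apply to any finite monotone class containing~\eqref{eq:dbn}.

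\paragraph{Example.}
Take $a(x)=0.8+0.1x$ and $h(x)=0.1+0.7x$. Then $\tau_0=23/24$, so on long lists the reversal survives randomizing $95\%$ of the traffic. The mechanism is already present for $K=2$. Given $x_2=u$, the click probability at rank two is $0.44-0.225u-0.035u^2$ under the ideal ranking and $0.72-0.19u-0.035u^2$ under its reverse. Both order statistics have variance $1/18$, so $\sum_k\Cov(C_k,x_k)\le(0.1-0.19)/18<0$ under either ranking. By Step~1 of Appendix~\ref{app:reversal}, a large log from either one alone yields $w<0$. Thus, \emph{overlapping features and partial randomization need not protect a model whose bias tower ignores the rest of the page}.

\section{Conclusion}

We studied two-tower models that are retrained on their own deterministic rankings. For finite catalogs and finite, well-specified monotone classes, substitutability of co-occurring documents is exactly what guarantees self-correction. Under the pool condition, the total cost is polynomial in the list length and logarithmic in the size of the class. A position-only bias tower can instead settle on the reversed ranking. For practice, the results suggest
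\begin{enumerate*}[label=(\roman*)]
\item letting the bias tower read the other documents on the page, but not the document being scored,
\item retaining logs from earlier rankers, and
\item directing randomization to places where retrieval provides no substitutions, such as quotas and rank cut-offs.
\end{enumerate*}
Appendix~\ref{app:cutoff} shows that under the pool condition, one randomized slot is enough to handle a cut-off. Appendix~\ref{app:limits} lists the limits of the analysis.

\appendix

\section{Residuals and the Training Loss}
\label{app:fit}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Fix $m$ and condition on the query and ranking of one session. Let $Q_k$ be the probability of the observed $C_k$ under $p_k$, divided by its probability under $p^*_k$. Write $p_k=\sin^2\alpha$ and $p^*_k=\sin^2\alpha^*$ with angles in $[0,\pi/2]$. Then $e_k=\sin(\alpha-\alpha^*)\sin(\alpha+\alpha^*)$, and
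\[
\E\sqrt{Q_k}=\cos(\alpha-\alpha^*)\le\sqrt{1-e_k^2}\le\exp(-e_k^2/2).
\]
By independence if $\kappa=1$, and by H\"older's inequality if $\kappa=K$,
\[
\E\prod_kQ_k^{1/(2\kappa)}\le\exp\Bigl(-\frac1{2\kappa}\sum_ke_k^2\Bigr)\le1-\frac1{4\kappa}\min\Bigl\{2,\sum_ke_k^2\Bigr\}.
\]
The last step uses $\exp(-v)\le1-v/2$ on $[0,1]$. Averaging over a session served by $f_i$ bounds the expectation by $\exp(-\Err(m;f_i)/(4\kappa))$. Consequently,
\[
\exp\Bigl(-\frac{\Loss_t(p)-\Loss_t(p^*)}{2\kappa}+\frac n{4\kappa}\sum_{i<t}\Err(m;f_i)\Bigr)
\]
is a nonnegative supermartingale that starts at one. By Ville's inequality, it ever exceeds $|\M|/\delta$ with probability at most $\delta/|\M|$. Take logarithms and a union bound over $\M$.
\end{proof}

\section{Tightness of the Retraining Cost}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The user.}
There is one query and a catalog of $K+1$ documents, one of which is missing uniformly at random. Split the catalog into four ordered blocks $G_1,B_1,G_2,B_2$, each of size at least $J=\lfloor(K+1)/4\rfloor\ge4$. Documents in $G_1\cup G_2$ are \emph{good} and have relevance $\varepsilon$. The others are \emph{bad} and have relevance zero. Clicks are independent with $p^*_k(y)=\frac12+\beta r(y_k)\in[\frac12,\frac34]$.

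\emph{The rankers.}
Let $g$ be any member of $G_1$ except the last, and $b$ any member of $B_2$ except the first. There are at least $(J-1)^2\ge(K+1)^2/64$ such pairs. The ranker $f_{b,g}$ has distinct scores and uses the order
\[
G_1\setminus\{g\},\quad B_1,\quad b,\quad g,\quad G_2,\quad B_2\setminus\{b\}.
\]
Every list it shows has four runs (good, bad, good, bad), each of length at least two. Hence $R(f_{b,g})=\varepsilon$. We call the following two pairs \emph{safe}: the last of $G_1$ with the first of $B_1$, and the last of $G_2$ with the first of $B_2$. Every $f_{b,g}$ orders the safe pairs correctly. It also orders every admissible pair $(b',g')\ne(b,g)$ correctly, since $g'$ is in its first run or $b'$ is in its last.

The first ranker $f_1$ puts all bad documents above all good ones, with the first safe pair at the boundary. Its lists differ from those of every $f_{b,g}$ at both of the first two ranks.

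\emph{Substitutions between the rankers.}
Suppose that $y$ is shown by $f_{b,g}$, that $y'$ is shown by $f_{b',g'}$, and that they form a substitution at rank $k$ with $y_k$ bad and $y'_k$ good. We claim that either this pair is safe or
\begin{equation}\label{eq:claim}
(y_k,y'_k)=(b,g)=(b',g').
\end{equation}
The document missing from $y$ is $y'_k$, so $y$ contains all bad documents. Likewise, $y'$ contains all good documents. Neither list has a run of length one, so rank $k$ has two neighbors, one good and one bad. It therefore lies at the same run boundary in both lists. The first and third boundaries give the safe pairs. At the second, $y_k=b$ and $y'_k=g'$. If $g\ne g'$, then $g$ is below rank $k$ in $y$ and above it in $y'$, which is impossible. If $b\ne b'$, the same contradiction arises for $b'$. This proves the claim.

\emph{The models.}
For each $(b,g)$ and $u\in\{0,1\}^\ell$, we define a model with scoring function $f_{b,g}$ by prescribing the following predictions.
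\begin{itemize}
\item On lists shown by $f_1$, it predicts $u_k$ at ranks $k\le\ell$ and $p^*_k$ at the other ranks.
\item On lists shown by any $f_{b',g'}$, it predicts $p^*$, with one exception. In the list shown by $f_{b,g}$ when $b$ is missing, it predicts $\frac12$ for $g$.
\end{itemize}
No other $f_{b',g'}$ shows the exceptional list. That list has no member of $B_2$ in its second run, which forces $b'=b$. Its third run starts with $g$, which forces $g'=g$.

Each slot $(k,y_{-k})$ can be filled by exactly two documents. Suppose both predictions are prescribed. In the exceptional slot they both equal $\frac12$. In any other slot, they are equal or they favor the good document of a mixed pair. By~\eqref{eq:claim} and the choice of $f_1$, such a pair is safe or equals some $(b',g')\ne(b,g)$, so $f_{b,g}$ also favors the good document. If only one prediction is prescribed, copy it to the other document. If neither is, use $\frac12$ for both. The resulting model is monotone. Let $\M$ consist of these models and the true model $(r,p^*)$. Then $|\M|\le2^\ell K^2$.

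\emph{The loop.}
Let $u$ be the first $\ell$ clicks of the first session. Models with another $u$ have infinite loss from then on. Let $W_t$ be the sum, over all $(b,g)$, of $\Loss_t(p^*)$ minus the loss of the model $(b,g,u)$. Every click outcome has true probability at most $\frac34$, so
\[
W_2\ge\frac{(K+1)^2}{64}\,\ell\log\frac43.
\]
Let $T^*\ge2$ be the first round in which the true model is selected. If $\E T^*=\infty$, we are done. Otherwise $W_{T^*}\le0$. In each round $2\le t<T^*$, some $f_{b,g}$ is deployed. Then $W_t$ changes only if $b$ is missing, and only through the click on $g$ in the term $(b,g)$. The increments are bounded, with conditional mean
\[
-\frac{\mathrm{KL}\bigl(\frac12+\beta\varepsilon\,\big\|\,\frac12\bigr)}{K+1}\ge-\frac{4\beta^2\varepsilon^2}{K+1},
\]
where we bounded the Bernoulli KL divergence by the $\chi^2$ divergence. Optional stopping gives
\[
\E[T^*-2]\ge\frac{\ell\,(K+1)^3\log(4/3)}{256\,\beta^2\varepsilon^2}\ge\frac{\ell\,(K+1)^3}{900\,\beta^2\varepsilon^2}.\qedhere
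\]
\end{proof}

\section{Reversal under Cascading Users}
\label{app:reversal}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
Let $X_k$ be the feature shown at rank $k$. We index the ideal, reversed, and random rankings by $+$, $-$, and $0$.

\emph{Step 1: a covariance determines the sign of $w$.}
Almost surely, every rank eventually has both clicks and non-clicks, and from then on a minimizer exists. At $w=0$, the optimal $\sigma(\theta_k)$ is the empirical click rate at rank $k$. At this point, the average loss has zero gradient in $\theta$. Its derivative in $w$ is $-\widehat\Gamma$, where $\widehat\Gamma$ is the sum over ranks of the empirical covariance of $C_k$ and $X_k$. The loss is jointly convex. Hence every minimizer has $w<0$ if $\widehat\Gamma<0$, and $w>0$ if $\widehat\Gamma>0$.

Averaging the conditional distributions of the past sessions gives a mixture of the three rankings, with weights $\lambda=(\lambda_+,\lambda_-,\tau)$ and $\lambda_++\lambda_-=1-\tau$. Let $\Gamma(\lambda)=\sum_k\Cov_\lambda(C_k,X_k)$. Apply the strong law for bounded martingale differences to $C_k$, $X_k$, and $C_kX_k$. It shows that $\widehat\Gamma-\Gamma(\lambda)\to0$ almost surely, however $\lambda$ evolves. It therefore suffices to bound $\Gamma(\lambda)$ away from zero uniformly in $\lambda$. By the law of total covariance,
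\begin{equation}\label{eq:mixture}
\Gamma(\lambda)=\lambda_+\Gamma_++\lambda_-\Gamma_-+\lambda_+\lambda_-\Gamma_{+-}+\tau\bigl(\Gamma_0+\lambda_+\Gamma_{+0}+\lambda_-\Gamma_{-0}\bigr),
\end{equation}
where $\Gamma_i=\sum_k\Cov_i(C_k,X_k)$ and $\Gamma_{ij}=\sum_k(\E_iC_k-\E_jC_k)(\E_iX_k-\E_jX_k)$.

\emph{Step 2: the random ranking.}
Features at different ranks are independent, so
\[
\Gamma_0=\Cov(a(X),X)\sum_{k=1}^K\bigl(1-\E h(X)\bigr)^{k-1}\in\Bigl(0,\ \frac{\Cov(a(X),X)}{\E h(X)}\Bigr].
\]
This proves the claim for $\tau=1$.

\emph{Step 3: differences between rankings.}
Let $\rho=1-\min h<1$. Under every ranking, $\E C_k\le\rho^{k-1}$. For fixed $k$ and $K\to\infty$, the first $k$ features converge in probability to $1$ under $+$ and to $0$ under $-$. The limiting click rates thus sum to $1/s(1)$, $1/s(0)$, and $1/\bar s$ under $+$, $-$, and $0$. Since $\E_0X_k=\frac12$, dominated convergence gives
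\[
\Gamma_{+-}\to\frac1{s(1)}-\frac1{s(0)},\qquad
\Gamma_{+0}\to\frac12\Bigl(\frac1{s(1)}-\frac1{\bar s}\Bigr),\qquad
\Gamma_{-0}\to\frac12\Bigl(\frac1{\bar s}-\frac1{s(0)}\Bigr).
\]
All three limits are negative, because $s(0)<\bar s<s(1)$.

\emph{Step 4: the sorted rankings.}
Let $V_1<\dots<V_K$ be uniform order statistics. Then $X_j=1-V_j$ under $+$ and $X_j=V_j$ under $-$. Let $x_0=1$ and $x_0=0$, respectively, and evaluate $a$, $s$, $h$ and their derivatives at $x_0$. Every second partial derivative of~\eqref{eq:dbn} is bounded by $c\rho^k$, for a constant $c$ that depends only on the user. Taylor expansion gives
\[
p^*_k=a(1-h)^{k-1}+a'(1-h)^{k-1}(X_k-x_0)-ah'(1-h)^{k-2}\sum_{j<k}(X_j-x_0)+\xi_k,
\]
with $|\xi_k|\le ck^2\rho^kV_k^2$. We use the standard moments
\[
\Cov(V_j,V_k)=\frac{j(K+1-k)}{(K+1)^2(K+2)}\quad(j\le k),\qquad \E V_k^3\le\frac{(k+2)^3}{K^3}.
\]
The remainders satisfy $\sum_k|\Cov(\xi_k,X_k)|\le\sum_k2ck^2\rho^k\,\E V_k^3=O(K^{-3})$. Moreover, $K^2\Cov(X_j,X_k)$ lies in $[0,j]$ and converges to $j$. Dominated convergence yields
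\[
K^2\Gamma_\pm\to\sum_{k\ge1}\Bigl[ka'(1-h)^{k-1}-\frac{k(k-1)}2\,ah'(1-h)^{k-2}\Bigr]
=\frac{a'}{h^2}-\frac{ah'}{h^3}=-\frac{a^2s'}{h^3}<0.
\]

\emph{Step 5: all mixtures.}
For large $K$, the terms $\Gamma_+$, $\Gamma_-$, and $\Gamma_{+-}$ are negative. The last term of~\eqref{eq:mixture} vanishes if $\tau=0$. If $0<\tau<\tau_0$, its bracket is at most $\Gamma_0+(1-\tau)\max\{\Gamma_{+0},\Gamma_{-0}\}$. This is negative for large $K$, by Steps~2 and~3 and the definition of $\tau_0$. Hence $\Gamma(\lambda)\le(1-\tau)\max\{\Gamma_+,\Gamma_-\}<0$ for all $\lambda$, and Step~1 completes the proof.
\end{proof}

\section{Correction beyond a Rank Cut-Off}
\label{app:cutoff}

If only the top $K$ of $N>K$ candidates are displayed, a deterministic ranker can hide the best document forever. Filling the last slot at random, as in policy-aware learning to rank~\cite{Oosterhuis2020}, restores the guarantee. The training loss stays the same and needs no propensities.

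\begin{corollary}[One randomized slot]
Let each set of $N\ge K$ candidates arise from a pool of $N+1$ documents, each missing with probability at least $\mu/(N+1)$. Show the top $K-1$ candidates in order, followed by a uniformly random one of the others. Let $R(f)$ measure the largest inversion among all $N$ sorted candidates. For a monotone user and a finite class of monotone models, \eqref{eq:rate} holds with $K+1$ replaced by $N+1$ and the constant $4$ replaced by $12$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:fit} is unchanged if $\Err$ also averages over the last slot. Steps~1 and~3 of Theorem~\ref{thm:rate} apply to the larger pool. For Step~2, sort the pool by the logger into $d_1,\dots,d_{N+1}$.

For $k<K$, the lists with $d_k$ or $d_{k+1}$ missing draw their last document from the same set $\{d_{K+1},\dots,d_{N+1}\}$. Coupling this draw makes them a substitution at rank $k$. As before, these pairs contribute at most $2(N+1)\Err/(\mu\beta^2)$ to the left-hand side of~\eqref{eq:test}.

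For $j\ge K$, consider the list $(d_1,\dots,d_{K-1},d_j)$. It is shown when one of the other $N-K+1$ documents in $\{d_K,\dots,d_{N+1}\}$ is missing and $d_j$ is drawn from the $N-K+1$ remaining ones. This has probability at least $\mu/(N+1)$. The lists for $j$ and $j+1$ form a substitution at rank $K$, and each list is used at most twice. By Lemma~\ref{lem:pair}, the pairs $\{d_k,d_{k+1}\}$ with $k\ge K$ contribute at most $4(N+1)\Err/(\mu\beta^2)$. So~\eqref{eq:test} holds with $6(N+1)$ in place of $2(K+1)$.
\end{proof}

\section{Practical Limits of the Analysis}
\label{app:limits}

The slope $\beta$ is a minimum over ranks and surroundings. For cascading users it can be exponentially small in $K$, and our bound then inherits this dependence. Theorem~\ref{thm:lower} concerns the retraining loop, not every possible algorithm. It uses a fixed pool and independent clicks, so it leaves open the best dependence on $\kappa$ and $\mu$, and whether i.i.d.\ candidates permit a smaller power of $K$. Theorem~\ref{thm:reversal} treats one feature and gives no explicit $K_0$. Finally, we assume stationary traffic, do not address the computational cost of training, and report no experiments.

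\end{document}
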